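\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{Sym}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\sM}{\mathsf M}
\newcommand{\sG}{\mathsf G}

\title{Arbitrary Learning Curves under Fixed Spectral Data\\ in Quadratic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Motivated by spectral theories of neural scaling, we ask which learning
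curves of a centered quadratic network are compatible with the same kernel
spectrum and task alignment. While the predictor and the moment operator
are bounded, the loss is nonincreasing and has bounded logarithmic slope.
We show that, to any fixed relative accuracy, these are the only
restrictions. For every finitely supported alignment measure and every
horizon, we construct one isotropic sub-Gaussian input law and one teacher
such that permuting the input coordinates produces every nonincreasing
curve with a given slope bound. These permutations leave the kernel
eigenvalues and the alignment measure exactly unchanged. All condition
numbers are bounded independently of the curve and of the horizon.
In particular, power laws of every exponent occur over arbitrarily many
decades even when the spectrum has a gap and the initial residual is a
single kernel eigenfunction. Matching all spectral measures anchored on
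diagonal matrices does not help: each curve also occurs for a law whose
completely equivalent twin learns the same teacher exponentially fast.
The proof builds tasks that keep almost all their loss until a prescribed
time and then shed it at once. Their trajectories circle a family of
saddles whose unstable directions contract on average.
\end{abstract}

\section{Introduction}
A common view of learning gives each mode of a task its own rate.
The rates are the eigenvalues of a kernel, the task distributes its energy
among the eigenfunctions, and the learning curve is the resulting mixture
of exponentials. This view is exact for linearized networks \citep{jacot}
and underlies spectral accounts of generalization and scaling
\citep{canatar,bahri}. Once features move, one may still hope for a weaker
form of it. The spectral data might fix the scaling exponent, or a
spectral gap might exclude a long power law.

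\citet{yang} made the question precise for centered quadratic networks.
That paper constructs two input laws with different loss curves whose
moment operators are intertwined by an isometry fixing every diagonal
matrix. The proved contrast is perturbatively small for a fixed teacher,
and it has a nonzero limit along a family whose teacher norm and initial
loss diverge. This leaves open whether spectral data remain a good
approximate description of well-conditioned tasks.

We prove three statements. First, every nonincreasing curve with a given
bound on its logarithmic slope occurs, to any relative accuracy, with
exactly the same eigenvalues and exactly the same prescribed alignment
(Theorem~\ref{thm:any}). The conditioning does not depend on the horizon,
so the statement covers scaling exponents as well as finite-time shapes.
Second, every such curve is completely spectrally equivalent, in Yang's
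sense, to an exponentially fast one (Theorem~\ref{thm:twin}). Third, both
results follow from a uniformly conditioned family of \emph{timers}, whose
loss curves approximate a step at any prescribed time
(Theorem~\ref{thm:timer}).

\paragraph{Relation to existing theory.}
The form of Theorem~\ref{thm:any} is modeled on the theorem of
\citet{gps} that eigenvalues do not restrict the convergence curve of
GMRES. Their mechanism is nonnormality. Our operators are self-adjoint,
and the freedom comes from the factorization. \citet{chen} design
generalization curves of linear regression as functions of the number of
features.

Superposing sudden transitions to obtain a smooth curve is an established
idea \citep{michaud}. In solvable quadratic models the transition times
are set by spectra, and power-law spectra give power-law losses
\citep{benarous,ziyin}. In the feature-learning model of \citet{bordelon},
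the exponent can differ from the kernel exponent but is still determined
by spectral data. Our transition times are independent of such data.
Global convergence of wide quadratic networks is studied by
\citet{mannelli}, and fast convergence below an energy barrier by
\citet{gamarnik}. \citet{du} construct a smooth function on which the
times spent at successive saddles grow geometrically. Our timers use
similar growth, but they must also control the level of the loss and the
moment of its release, at fixed conditioning.

The model, the notion of complete equivalence and the device of
exchanging two branches come from \citet{yang}.
Table~\ref{tab:tools} lists the other borrowed ideas.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.34\textwidth}p{0.37\textwidth}}
\toprule
Ingredient & Earlier idea & Statement proved here\\
\midrule
Moving saddles & Stabilization of a saddle by periodic driving
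\citep{paul} & A strongly convex predictor loss with a torus of
factorized saddles that is stable on average.\\
Angle doubling & Long valleys of the Chebyshev--Rosenbrock function
\citep{jarre} & A uniformly conditioned valley that carries an
exponentially decaying potential.\\
Localized energy & Conjugation by exponential weights \citep{ct} &
Control of every block, uniformly in the number of blocks.\\
\bottomrule
\end{tabular}
\caption{Earlier ideas used in the construction of timers.}
\label{tab:tools}
\end{table}

\paragraph{Scope.}
The results concern population gradient flow for constructed laws.
The constants are large and the dimension grows with the horizon.
The alignment measure is prescribed, whereas the full eigenvalue list is
common to all curves but is produced by the construction. We make no claim
about typical data or deep networks.

\section{Model and realization by input laws}
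\label{sec:model}
Let $x\in\R^d$ be isotropic, meaning centered with covariance $I$, and put
$A(x)=(xx^\top-I)/\sqrt2$. The network computes $\langle WW^\top,A(x)\rangle$
and the label is $\langle T,A(x)\rangle$, with $T\succ0$. Let
$H(E)=\E[A(x)\langle A(x),E\rangle]$ be the moment operator on $\sym(d)$.
Gradient flow on $W$ gives, for $M=WW^\top$,
\begin{equation}
 \dot M=-2\{G,M\},\qquad G=H(M-T),\qquad
 L=\tfrac12\langle M-T,G\rangle,
 \label{eq:flow}
\end{equation}
where $\{G,M\}=GM+MG$. We start at $M(0)=I$.

The nonzero eigenvalues of the initial tangent kernel are those of $4H$.
If $\Pi_\lambda$ are the spectral projections of $H$, the
\emph{alignment measure} is
\[
 \nu=\sum_\lambda\frac{\lambda\|\Pi_\lambda(T-I)\|_F^2}{2L(0)}\,\delta_\lambda .
\]
The linearized network has the loss $L(0)\int e^{-8\lambda t}\,d\nu(\lambda)$.
Two laws are \emph{completely equivalent} if $H_-=UH_+U^*$ for an
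orthogonal map $U$ of $\sym(d)$ that fixes every diagonal matrix.

A task is \emph{$K$-regular} if the spectra of $H$ and $T$ lie in
$[1/K,K]$, if $M(t)\preceq KI$ for all $t$, and if
$\E e^{u\cdot x}\le e^{|u|^2}$ for all $u$. Such a task satisfies
\begin{equation}
 0\le-\dot L=4\tr(MG^2)\le8K^2L .
 \label{eq:speed}
\end{equation}
Accordingly, call $\ell:[0,\infty)\to(0,1]$ \emph{admissible} if
\[
 \ell(0)=1,\qquad e^{-(t-u)}\ell(u)\le\ell(t)\le\ell(u)\quad(0\le u\le t).
\]
By \eqref{eq:speed}, the normalized loss of every regular task is
admissible in a suitable unit of time.

\paragraph{Block tasks.}
A \emph{block space} is a finite product of copies of $\sym(2)$ and $\R$.
Its inner product is a sum of the trace inner products with positive
rational weights. A \emph{block task} consists of a self-adjoint operator
$\cH\succ0$ on this space, a diagonal teacher $T\succ0$, and an initial
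state $\eta I$. It evolves by \eqref{eq:flow} with blockwise products.

Fix $K\ge\|\cH\|$. To \emph{pad} the task, put each block in the upper
left corner of a $4\times4$ block, extend $T$ by $\eta$ on the new diagonal
entries, and extend $\cH$ by $K\Id$ on all new entries. Call the extension
$\cH_+$. The new entries stay at rest. Let $V$ exchange the entries $(1,2)$
and $(3,4)$ of every symmetric block. The \emph{rewired task} has the same
teacher and the operator $\cH_-=V\cH_+V$.

\begin{proposition}[Exact realization]
\label{prop:law}
Suppose the spectrum of $\cH$ lies in $[1/K,K]$. There are isotropic laws
$Q_\pm$ on some $\R^d$, and a map $E\mapsto\widehat E$ that repeats each
padded block along the diagonal in proportion to its weight, such that
\[
 H_{Q_\pm}\widehat E=\widehat{\cH_\pm E}.
\]
Both moment operators have spectrum in $[1/(2K),2K]$, and both laws
satisfy $\E e^{u\cdot x}\le e^{|u|^2}$. The laws $Q_+\otimes Q_-$ and
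$Q_-\otimes Q_+$ are completely equivalent. The map $E\mapsto\widehat E$
depends only on the block space and on $K$.
\end{proposition}
\begin{proof}
Duplicate every padded block. Act by $\cH_\pm$ on pairs $(E,E)$ and by
$2K\Id-\cH_\pm^\circ$ on pairs $(E,-E)$, where $\cH_\pm^\circ$ is the
direct sum of the compressions of $\cH_\pm$ to single blocks. We keep the
names $\cH_\pm$. These operators have spectrum in $[1/K,2K]$, are conjugate
under $V$, and compress to $K\Id$ on every block. Multiply all weights by a
large common factor so that they become integers $N_k$.

For either operator take an orthonormal eigensystem $(\lambda_i,E_i)$ and
independent uniform signs $\sigma_i$, and put
$\xi=\sum_i\sqrt{2\lambda_i}\,\sigma_iE_i$. Since
$N_k\|\xi_k\|_F^2\le2\sum_i\lambda_i$, the blocks $\xi_k$ tend uniformly to
zero as the common factor grows. Let $O_k$ be independent uniform
$4\times N_k$ matrices with orthonormal rows. Let $x$ list the entries of
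\[
 X_k=\sqrt{N_k}\,(I+\xi_k)^{1/2}O_k .
\]
This vector is isotropic.

Split $\sym(d)$ orthogonally into three spaces. The space $\mathcal B_1$
consists of the matrices $\bigoplus_kE_k\otimes I_{N_k}$. The space
$\mathcal B_2$ is its complement among matrices that are block diagonal in
$k$. The space $\mathcal B_3$ contains the entries joining different
indices $k$. The feature of a matrix in $\mathcal B_1$ is exactly
$\langle E,\xi\rangle/\sqrt2$, while the other features have conditional
mean zero given $\xi$. By conditional independence and the symmetries
$O_k\mapsto-O_k$, the moment operator preserves the three spaces and each
block of $\mathcal B_2$. It equals $\cH_\pm$ on $\mathcal B_1$.
On $\mathcal B_3$ it is $\Id+o(1)$, again by conditional independence.

For $\mathcal B_2$, write a standard Gaussian $4\times N$ matrix as
$S\sqrt NO$. Here $S\succeq0$ is independent of $O$, has scalar mean, and
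tends to $I$ in $L^4$. For $Y$ in one block of $\mathcal B_2$, let
$\mathcal Q(Y)$ be the $L^2$ norm of the quadratic form $Y$ at $\sqrt NO$.
This is a seminorm, and the Gaussian fourth moment gives
\[
 \E\,\mathcal Q\bigl((S\otimes I)Y(S\otimes I)\bigr)^2=2\|Y\|_F^2 .
\]
For unit $Y$ the triangle inequality yields
$|\mathcal Q(Y)-\sqrt2|\le o(1)\sup_{\|Y'\|_F=1}\mathcal Q(Y')$.
Hence $\mathcal Q(Y)\to\sqrt2$ uniformly. Since $\xi\to0$, the moment
operator is $\Id+o(1)$ on $\mathcal B_2$ as well. Jensen's inequality in
$S$ gives $\E e^{\langle u,\sqrt NO\rangle}\le e^{(1/2+o(1))|u|^2}$, and the
sub-Gaussian bound follows by conditioning on $\xi$.

The two product laws have the same form, so the same splitting applies to
them. On $\mathcal B_1$ their operators are intertwined by $V$. On
$\mathcal B_3$ they are intertwined by the exchange of the two factors.
On $\mathcal B_2$ they are equal. Indeed, by left $O(4)$ invariance of
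$O_k$, the conditional fourth moments of $X_k$ are quadratic polynomials in
$I+\xi_k$, and $\xi_k$ has mean zero and covariance $(2K/N_k)\Id$ for both
operators. A diagonal matrix is the sum of a diagonal element of
$\mathcal B_1$ and an element of $\mathcal B_2$. The resulting isometry
therefore fixes it.
\end{proof}

\section{Every admissible curve under fixed spectral data}
\label{sec:main}

\begin{theorem}[Any learning curve is possible]
\label{thm:any}
Let $\nu$ be a finitely supported probability measure on $(0,\infty)$ and
let $\varepsilon>0$. There is $K=K(\nu,\varepsilon)$ with the following
property. For every horizon $t_*<\infty$ there are an isotropic law $P$ and
a diagonal teacher $T$ such that, for every admissible $\ell$, some
permutation of the coordinates of $P$ gives a $K$-regular task with teacher
$T$, alignment measure exactly $\nu$, and
\begin{equation}
 (1-\varepsilon)\,\ell(t)\le\frac{L(t)}{L(0)}\le(1+\varepsilon)\,\ell(t),
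 \qquad0\le t\le t_* .
 \label{eq:match}
\end{equation}
All these tasks have the same kernel eigenvalues with multiplicity, the
same initial loss, and the same linearized learning curve.
\end{theorem}

For example, take $\nu=\delta_{1/8}$. The initial residual is then a kernel
eigenfunction and the linearized loss is exactly $L(0)e^{-t}$. With one
value of $K$, the actual loss can follow $(1+t/a)^{-a}$ for any $a>0$, or
$1/\log(e+t)$, or a plateau followed by a drop, for as long as we wish.
Conversely, $\nu$ can encode a power law over many decades while the actual
loss follows $e^{-t}$. By continuous dependence on $[0,t_*]$,
\eqref{eq:match} persists with $2\varepsilon$, with high probability, for
gradient descent with a small enough step, a large enough sample, and
independent $N(0,1/\text{width})$ initial weights at large enough width.

\begin{theorem}[Complete equivalence does not restrict the curve]
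\label{thm:twin}
For every $\varepsilon>0$ there is $K$ such that, for every admissible
$\ell$ and every $t_*<\infty$, two completely equivalent laws give
$K$-regular tasks with a common diagonal teacher, where $L_+$ satisfies
\eqref{eq:match} and
\[
 L_-(t)\le e^{-t/\varepsilon}L_-(0)\qquad(t\ge0).
\]
\end{theorem}

Complete equivalence passes to products. Combining two such pairs in
opposite orders gives completely equivalent laws with any two prescribed
power-law exponents. Both theorems rest on the next one, which is proved in
Sections~\ref{sec:cell} and~\ref{sec:timer}.

\begin{theorem}[Uniformly conditioned timers]
\label{thm:timer}
For every $\delta\in(0,1)$ there are $C,\lambda,\eta_0>0$ with the
following property. Given $0<\eta\le\eta_0$ and $\tau_{\max}$, there is a
block space with a diagonal teacher $T$, and for each
$\tau\in[C\log(1/\eta),\tau_{\max}]$ an operator $\cH$ on it, such that the
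task started at $\eta I$ satisfies:
\begin{enumerate}
\item The spectra of $\cH$ and $T$ lie in $[1/C,C]$, and $M(t)\preceq CI$.
\item $\cH(T-\eta I)=\lambda(T-\eta I)$. The norm $\|T-\eta I\|$ does not
depend on $\tau_{\max}$, is continuous in $\eta$, and has a positive limit
at zero.
\item $L(\tau)\ge(1-\delta)L(0)$, and
$L(t)\le Ce^{-(t-\tau)/C}L(0)$ for $t\ge\tau$.
\item The rewired task has $C_\eta^{-1}I\preceq M(t)\preceq C_\eta I$ for
all $t$, where $C_\eta$ depends only on $\delta$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Write $\nu=\sum_i\nu_i\delta_{\lambda_i}$ and let $\delta$ be a small
multiple of $\min(\varepsilon,1)$. In a timer, replace $(M,T,\cH)$ by
$(M/\eta,T/\eta,\lambda_i\cH/\lambda)$. The new task starts at $I$, has
alignment $\delta_{\lambda_i}$, and runs faster by the factor
$\lambda_i/(\lambda\eta)$. For all small $\eta$, independently of $t_*$, we
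obtain for every $\tau\in[\delta,t_*+\delta]$ a normalized loss $f_\tau$
with
\begin{equation}
 f_\tau\le1,\qquad f_\tau(\tau)\ge1-\delta,\qquad
 f_\tau(t)\le\delta e^{-2(t-\tau)}\quad(t\ge\tau+\delta).
 \label{eq:step}
\end{equation}
The initial loss $\frac12\lambda_i\|T/\eta-I\|^2$ is continuous in $\eta$
and diverges at zero. Choose small $\eta=\eta_i$ that make these losses
proportional to $\nu_i$. The direct sum over $i$ has alignment $\nu$ and
still satisfies \eqref{eq:step}. Its bounds depend only on $\nu$ and
$\delta$.

Fix an integer $N\ge e^{t_*}/\delta$. Given $\ell$, take the direct sum of
$N$ such tasks with release times
\[
 \tau_k=\delta+\min\bigl(t_*,\,\inf\{t\ge0:\ell(t)\le k/N\}\bigr),
 \qquad1\le k\le N .
\]
Extend $\ell$ by $1$ to negative times, and let $S(t)$ be the fraction of
indices with $\tau_k\ge t$. For $t\le t_*$ we have
$|S(t)-\ell(t-\delta)|\le1/N\le\delta\ell(t)$, so
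$S(t)=(1+O(\delta))\ell(t)$. By \eqref{eq:step},
\[
 (1-\delta)S(t)\le\frac{L(t)}{L(0)}
 \le S(t-\delta)+\delta\sum_{j\ge0}e^{-2j}S(t-j-1).
\]
Since $\ell(t-u)\le e^u\ell(t)$, both sides are $(1+O(\delta))\ell(t)$.
The block space, the teacher and $L(0)$ do not depend on $\ell$.

The functions $\log\ell$ are $1$-Lipschitz, so finitely many of them form a
$\delta$-net on $[0,t_*]$. Realize the corresponding tasks by the laws
$Q_+$ of Proposition~\ref{prop:law}, with common teacher $\widehat T$.
Let $P$ be the product of these laws. Use the teacher $\widehat T$ on the
first factor and $I$ on all others. The moment operator of a product of
isotropic laws is the direct sum of their operators and the identity on
cross entries. Thus only the first factor moves or contributes to the
alignment. A permutation puts any chosen factor first, and it conjugates
the moment operator by an isometry.
\end{proof}

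\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Use the same direct sum with $\eta=\eta_0$ and $\nu=\delta_{\lambda_1}$.
Then \eqref{eq:step} holds for all large $\lambda_1$. Take the laws
$Q_+\otimes Q_-$ and $Q_-\otimes Q_+$ with teacher $\widehat T\oplus I$.
The first runs the timers and the second runs the rewired timers. For the
second, Theorem~\ref{thm:timer}(4) and $\dot L=-4\tr(MG^2)$ give
$\dot L_-\le-c\lambda_1L_-$, with $c$ depending only on $\delta$.
Choose $\lambda_1\ge1/(c\varepsilon)$.
\end{proof}

\section{A torus of saddles and a counter}
\label{sec:cell}

At a critical point with a rank-one $2\times2$ block, the gradient of that
block is supported on its kernel. A small second eigenvalue $z$ then obeys
$\dot z\approx-4z\tr G$. We construct a loop of critical points along which
every block has $\tr G>0$ on average, although all blocks have $\tr G<0$ at
one phase. Circling the loop shrinks the small eigenvalues, and stopping at
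that phase lets them grow back. Two further angles will store the number of
completed turns.

For a list $w$ of vectors, one for each block, let $ww^\top$ denote the
blockwise product. Vectors carry the same weights as blocks. Write
$\vartheta=(\theta,\phi,\psi)\in\mathbb T^3$ and $\vartheta_0=(0,0,\pi/6)$.

\begin{lemma}[The cell]
\label{lem:cell}
Fix $m\ge3$. There is a block space with $q$ blocks of size two, indexed
by $a$, and one scalar block. It contains an element $D$ whose blocks are
$\diag(1,\frac12)$, $\diag(1,\frac34)$ or $1$. There are also constants
$g_a^*>0$ and smooth functions $\mu(\theta)>0$ and $g_a(\theta;R)$,
$R\in\R^q$, with
\begin{equation}
 g_a(0;R)=-g_a^*,\qquad
 \oint g_a(\theta;R)\mu(\theta)\,d\theta=R_ag_a^*\oint\mu(\theta)\,d\theta,
 \label{eq:profile}
\end{equation}
and with the following property. Given $R_{\max}$, $\alpha>0$ and
$\beta\ge2$, put $T=\beta D$. There are $\lambda>0$, an operator $H\succ0$,
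and an embedding $w$ of $\mathbb T^3$ with nonzero blocks, the last two
depending smoothly on $R\in[1,R_{\max}]^q$ and on small $\eta\ge0$, such
that the following hold. Here $\sM=ww^\top$, $\sG=H(\sM-T)$ and
$\cL(M)=\frac12\langle M-T,H(M-T)\rangle$.
\begin{enumerate}
\item[(a)] $H(T-\eta I)=\lambda(T-\eta I)$.
\item[(b)] $\sG w=0$. Along the torus, the Hessian of $w\mapsto\cL(ww^\top)$
is positive semidefinite and its kernel is the tangent space.
\item[(c)] The quantities $\tr\sG_a-g_a(\theta;R)$,
$|\partial_\theta w|^2-\mu(\theta)$, $|\partial_\phi w|$ and
$|\partial_\psi w|$ have modulus at most $\alpha$.
\item[(d)] Every trigonometric polynomial $f$ of degree at most $2m$ has a
\emph{readout}: a linear functional $[f]$, linear in $f$ and smooth in
$(R,\eta)$, with $[f](\sM(\vartheta)-T)=f(\vartheta)$ and $[f](T-\eta I)=0$.
\item[(e)] At $\eta=0$, every block of $w(\vartheta_0)$ is the first unit
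vector, and $\cL(\sM)\ge(1-1/\beta)\cL(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{States.}
We first work on the unit sphere of $\R^7$. There, even polynomials of
degree at most $2m$ are the same as forms of degree $2m$, or linear
functions of $p^{\otimes2m}$. Call $p=(\cos\theta,\sin\theta,0,\ldots,0)$
the clock circle, and let $p_*$ be its point $\theta=0$. Choose two
orthonormal bases whose fourteen vectors have pairwise independent
projections to the plane of this circle. Let $\iota$ run over the pairs of
vectors from the same basis, and let $p_\iota\in\R^2$ be the corresponding
coordinates of $p$. The map $p\mapsto p_\iota$ is invertible on that plane.
With $\perp$ denoting a quarter turn, Lagrange's identity gives
\[
 \sum_\iota(p_\iota^\perp\cdot p'_\iota)^2=2\bigl(1-(p\cdot p')^2\bigr).
\]
Put $Q(p,p')=\sum_{k=0}^{m-1}(p\cdot p')^{2k}$. Strictly positive forms of
degree $2m-2$ are an open set. We can therefore choose a basis $\rho_b$ of
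the forms of this degree that are strictly positive and sum to
$Q(p_*,\cdot)$. Write $Q(p,p')=\sum_bc_b(p)\rho_b(p')$, so that $c_b(p_*)=1$.

For each $(\iota,b)$ put $u=\rho_b^{1/2}p_\iota$, and let a bar denote the
spherical mean. For one large constant $\Theta'$ we can write
\[
 \Theta'\,\overline{uu^\top}-uu^\top(p_*)
 =\tfrac12(f_1f_1^\top+f_2f_2^\top)\succ0 .
\]
The pair $(f_1,f_2)$ may be mixed by any rotation. Choose the rotations so
that no $f_i$ is parallel to $u(p_*)$, and so that the forms
\begin{equation}
 (p_\iota^\perp\cdot f_1)^2-(p_\iota^\perp\cdot f_2)^2
 \label{eq:nozero}
\end{equation}
for the various $(\iota,b)$ have no common zero on the clock circle.

The blocks are $a=(\iota,b,i,\sigma)$, with $i\in\{1,2\}$, $\sigma=\pm1$,
and weight one. Put $k_+=\frac12$ and $k_-=\frac34$. Define $A_a$ by
$A_au(p_*)=e_1$ and $A_af_i=\sqrt{k_\sigma}\,e_2$, and set
\[
 w_a=A_au,\qquad v_a=A_a^{-\top}p_\iota^\perp,\qquad
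 D_a=A_a\bigl(uu^\top(p_*)+f_if_i^\top\bigr)A_a^\top=\diag(1,k_\sigma).
\]
Give the scalar block a large integer weight $\varpi$ and put
$\omega=q+\varpi$. Define the scalar entry of $\sM(p)$ by
$\langle D,\sM(p)\rangle=\omega$. It is positive on the sphere and equals
$1$ at $p_*$. Its square root is the scalar entry of $w$. Let
$\mu=|\partial_\theta w|^2$ on the clock circle.

\emph{Gradients.}
Let $\sG$ vanish on the scalar block, and put
\[
 \sG_a(p)=\bigl(-\tfrac18c_b(p)+\sigma h_{\iota bi}(p)\bigr)v_av_a^\top .
\]
Then $\sG w=0$. The numbers $v_a(p)\cdot w_a(p')$ and $v_a^\top D_av_a$ do
not depend on $\sigma$. So the terms with $h$ cancel in the identities
\begin{equation}
 \langle\sG(p),\sM(p')\rangle=(p\cdot p')^{2m}-1,\qquad
 \langle\sG(p),D\rangle=-\Theta .
 \label{eq:kernel}
\end{equation}
The second follows from the first by averaging over $i$: the constant
$\Theta$ is $\Theta'$ times the spherical mean of $1-(p\cdot p')^{2m}$.
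We take $\Theta'$ so large that $\Theta\ge2$.

The terms with $h$ do not cancel in traces. The two functions
\[
 n_\sigma=|v_a|^2=(p_\iota^\perp\cdot u(p_*))^2
                  +k_\sigma^{-1}(p_\iota^\perp\cdot f_i)^2
\]
are linearly independent on the clock circle. Take
$h\in p_2^2\operatorname{span}(n_+,n_-)$, where $p_2$ is the coordinate
equal to $\sin\theta$ on that circle. The map
$h\mapsto(\oint hn_+\mu,\oint hn_-\mu)$ is given by an invertible Gram
matrix, and $h(p_*)=0$. Hence a unique choice of $h$, affine in $R$, makes
the restrictions $g_a$ of $\tr\sG_a$ to the circle satisfy
\eqref{eq:profile} with $g_a^*=n_\sigma(p_*)/8$.

\emph{The operator.}
Note that $\omega\le\|D\|^2\le2\omega$. Put
$\lambda=\Theta/(\beta\|D\|^2-\omega)$ and $B=T-\eta I$. At $\eta=0$,
\begin{equation}
 \langle\sG(p),B\rangle=\lambda\langle\sM(p)-T,B\rangle .
 \label{eq:align}
\end{equation}
For small $\eta>0$, change the scalar entry of $\sM$ by $O(\eta)$ so that
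\eqref{eq:align} still holds. Define linear maps $\mathcal E,\mathcal G$ on
symmetric tensors by sending $p^{\otimes2m}$ to the projections of
$\sM(p)-T$ and of $\sG(p)$ onto $B^\perp$. By \eqref{eq:kernel} and
\eqref{eq:align}, the operator $S=\mathcal G^*\mathcal E$ has the symmetric
kernel
\[
 (p\cdot p')^{2m}-1+\beta\Theta
 -\frac{\langle\sG(p),B\rangle\langle\sG(p'),B\rangle}{\lambda\|B\|^2}.
\]
At $\eta=0$ this equals $(p\cdot p')^{2m}-1+\Theta\omega/\|D\|^2$, so
$S\succeq\Id$. Thus $S\succ0$ for small $\eta$. Let $\Pi_B$ project onto
$\R B$, let $\Pi$ project onto the orthogonal complement of
$\R B\oplus\operatorname{ran}\mathcal E$, and put
\[
 H=\lambda\Pi_B+\mathcal GS^{-1}\mathcal G^*+\Lambda\Pi,\qquad\Lambda>0 .
\]
Then $H\succ0$, $HB=\lambda B$ and $H(\sM(p)-T)=\sG(p)$, so every $w(p)$ is
critical. The map $S^{-1}\mathcal G^*$ annihilates $B$ and sends $\sM(p)-T$
to $p^{\otimes2m}$. It provides a readout for every form of degree $2m$.

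\emph{The Hessian.}
Let $\eta=0$ and let $p$ be near the clock circle. In a direction $y$ the
Hessian is $\langle Y,HY\rangle+2\langle y,\sG y\rangle$, where
$Y=yw^\top+wy^\top$. For every $\Lambda$, its kernel contains the tangent
space of the image of the sphere. Suppose that $\Pi Y=0$. Then
$Y=\mathcal F(\sM)+cD$ for a number $c$ and a linear functional
$\mathcal F$ on forms of degree $2m$, applied entrywise. Also
$v_a(p)^\top Y_av_a(p)=0$ for all $a$. Subtracting the equations for
$i=1,2$ and using \eqref{eq:nozero} gives $c=0$. So $\mathcal F$
annihilates the forms
$p'\mapsto\rho_b(p')(p_\iota^\perp\cdot p'_\iota)^2$.

In one of the two bases, all coordinates $p_i$ of $p$ are nonzero. For that
basis the factors $p_\iota^\perp\cdot p'_\iota$ are nonzero multiples of
$p'_i/p_i-p'_k/p_k$. Their squares span the quadratic forms vanishing to
second order at $p$. Hence $\mathcal F$ annihilates every form vanishing to
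second order at $p$, so it is a combination of the value and the first
derivatives there. It follows that $y$ is a tangent vector plus a multiple
of $w$. In the direction $w$ the Hessian is $4\langle\sM,H\sM\rangle>0$.
Thus, modulo the tangent space, the Hessian is positive wherever the term
$\Lambda\|\Pi Y\|^2$ vanishes. By compactness, one large $\Lambda$ makes it
positive modulo the tangent space for all $R$ and all $p$ near the circle.
This persists for small $\eta$.

\emph{The torus.}
Restrict to
\[
 p(\vartheta)=O_\varrho\bigl(\sqrt{1-3\varrho^2}\,e^{i\theta},\,
      \varrho e^{i\phi},\,\varrho e^{i\psi},\,\varrho\bigr),
\]
where $O_\varrho=I+O(\varrho)$ is a rotation with $p(\vartheta_0)=p_*$.
Small $\varrho$ and $\eta$ give (c). Homogenizing with the last coordinate
gives (d), which also shows that $w$ embeds the torus. Locally the torus is
cut out of the sphere by three even quadratic equations with independent
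differentials. Add the squares of their readouts to the loss. This gives
(b) and changes neither (a) nor $\sG$ on the torus. Finally, at $\eta=0$ we
have $2\cL(\sM)=-\langle\sG,T\rangle=\beta\Theta$ and
$2\cL(0)=\lambda\beta^2\|D\|^2$. Their ratio is
$1-\omega/(\beta\|D\|^2)\ge1-1/\beta$.
\end{proof}

The loop must be circled many times at a speed that changes little during
each turn. We obtain such a speed from a potential resembling $e^{-cs}$,
where $s$ is the unwrapped angle. Repeated squaring would compute this
function, but with exponentially large sensitivity. The next recursion
corrects each square using an angle.

\begin{lemma}[A well-conditioned exponential]
\label{lem:counter}
There are absolute constants $k\ge2$, $c_0$ and $C$ with the following
property. Put
\begin{gather*}
 F(x,\phi)=x^2+x^{2k}(1-\sin2\phi-x^2),\\
 X_n(s)=1-\sin(2^{-n}s),\qquad
 X_j(s)=F\bigl(X_{j+1}(s),2^{-j-1}s\bigr)\quad(0\le j<n).
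\end{gather*}
On $[-c_0,c_02^n]$ we have $X_j=\exp(-2^{-j}Y_j)\le3/2$, where
\[
 Y_j(0)=0,\qquad\tfrac12\le Y_j'\le2,\qquad|Y_j''|\le C2^{-j}.
\]
The multipliers $F_j=\partial_xF(X_{j+1},2^{-j-1}s)$ satisfy
$|F_j\cdots F_{i-1}|\le C2^{j-i}$ for $j<i$.
\end{lemma}
\begin{proof}
Let $k$ be a large integer and $c_0=1/(20k)$. Until $k$ is fixed, constants
do not depend on it. Take a complex $s\ne0$ with $|s|\le2c_0$, or with
$|\arg s|\le\pi/4$ and $|s|\le2c_02^n$. Put $u=2^{-j}s$ and write
$X_j=e^{-u(1+e_j)}$. Then $e_n=O(2^{-n}|s|)$. Suppose $|e_{j+1}|\le1/10$,
and put $P=X_{j+1}^2=e^{-u(1+e_{j+1})}$.

If $k|u|\le1/10$, the identity
\[
 X_j-e^{-u}=(1-P^k)(P-e^{-u})+P^k(1-\sin u-e^{-u})
\]
gives $|e_j|\le2k|u||e_{j+1}|+C|u|\le|e_{j+1}|/5+C/k$.

If $k|u|>1/10$, then $s$ lies in the sector and $|P|\le e^{-|u|/2}$. Hence
\[
 |X_j/P-1|\le e^{-(k-1)|u|/2}\bigl(C|u|^2e^{|u|}+|u||e_{j+1}|\bigr)
 \le C|u|e^{-k|u|/4}\bigl(|e_{j+1}|+1/k\bigr).
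\]
Taking the logarithm gives
$|e_j|+1/k\le(1+Ce^{-k|u|/4})(|e_{j+1}|+1/k)$.
These factors have a bounded product, because $|u|$ doubles at each step.

Downward induction now gives holomorphic $e_j$ with $|e_j|\le C/k$.
The first case then also gives $|e_j|\le C2^{-j}|s|$ throughout. Apply
Cauchy's estimates to $Y_j-s=se_j$ on the disc of radius $|s|/2$ about a
real $s$. This yields $|Y_j'-1|\le C/k$ and $|Y_j''|\le C2^{-j}$, and both
bounds extend to $s=0$. Fix $k$. Finally,
\[
 F_j=2X_{j+1}\bigl[1-P^k+kP^{k-1}(1-\sin u-P)\bigr]
    =O\bigl(\min(|u|,e^{-|u|/4})\bigr).
\]
So the multipliers are bounded, and only boundedly many exceed $1/2$ in
modulus.
\end{proof}

\section{A plateau with a prescribed release time}
\label{sec:timer}

\subsection{The chain and its valley}
Apply Lemma~\ref{lem:cell} with $m=k+1$. Take cells $j=0,\ldots,n$, with
parameters $R_j\in[1,R_{\max}]^q$, operators $H_j$ and losses $\cL_j$. Give
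them weights $\pi_j\propto(j+1)^{-2}$ with sum one. Then
\[
 \pi_j\ge\frac1{2(j+1)^2},\qquad\frac{\pi_i}{\pi_j}\le(1+|i-j|)^2 .
\]
Gradients refer to the weighted inner product, whose norm is
$\|\cdot\|_\pi$. The norm in one cell is $|\cdot|$. We write
$\|\cdot\|_\infty$ for the largest Euclidean or operator norm of a block.
Let $[f]_j$ be the readout of $f$ at $E_j=M_j-T$. Define the residuals
\[
 r_j=\bigl([e^{i\theta}]_j-[e^{i\theta}]_0,\ \
 [e^{2i\phi}]_j-[e^{i\phi}]_{j-1},\ \
 [2\sin\psi]_j-[F(2\sin\psi,\phi)]_{j+1}\bigr).
\]
At the ends of the chain, the second component of $r_0$ is
$[e^{i\phi}-e^{i\theta}]_0$ and the third component of $r_n$ is
$[2\sin\psi-1+\sin\phi]_n$. Fix an index $J\le n$ and a stopping angle
$s_*\in2\pi\mathbb N$ with $2^J+1\le s_*\le c_02^n-1$. Put $X=X_J$ and
$x_*=X(s_*)$. The timer has the loss
\begin{equation}
 \sum_j\pi_j\Bigl(\cL_j(M_j)+\frac\kappa2|r_j|^2\Bigr)
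 +\frac\gamma2\,[2\sin\psi-x_*]_J^2 .
 \label{eq:timer}
\end{equation}
We call the last term the drive. The constants are chosen in the order
\[
 R_{\max},\quad\alpha,\quad\beta=2/\delta,\quad z_*,\quad\kappa,\quad
 J,\quad\gamma,\quad\eta_0,
\]
where $z_*$ is a threshold introduced below. None of them, and no constant
in the estimates, depends on $n$, $s_*$ or the $R_j$. We require
$\gamma\le\kappa/(2(J+1)^2)$. The gradient of \eqref{eq:timer} then
satisfies
\begin{equation}
 |G_j-H_jE_j|\le C_1\kappa\bigl(|E_{j-1}|+|E_j|+|E_{j+1}|+\|E\|_\pi\bigr),
 \label{eq:weak}
\end{equation}
where $C_1$ depends only on the cell and absent terms are zero. The
operator $\cH$ is thus uniformly bounded, and it dominates
$\bigoplus_jH_j$. Parts (a) and (d) of Lemma~\ref{lem:cell} give
Theorem~\ref{thm:timer}(2).

All residuals vanish on the \emph{valley}
\[
 \Gamma_j(s)=w\bigl(s,\ 2^{-j}s,\ \arcsin(X_j(s)/2)\bigr).
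\]
Lemmas~\ref{lem:cell} and~\ref{lem:counter} give
$\|\Gamma'\|_\infty+\|\Gamma''\|_\infty\le C$ and
$\|\Gamma'\|_\pi^2=\mu(s)+O(\alpha)$. Write $\sG_{ja}(s)$ for the blocks of
$\sG$ at $\Gamma_j(s)$. Near the valley we use the coordinates
\[
 M_{ja}=w_{ja}w_{ja}^\top+z_{ja}I,\qquad
 w=\Gamma(s)+y,\qquad\langle y,\Gamma'(s)\rangle_\pi=0 .
\]
Here $z_{ja}$ is the smaller eigenvalue of the block. Scalar blocks have no
such term. Put $z=\max z_{ja}$.

\begin{lemma}[Uniform estimates near the valley]
\label{lem:tube}
There are $\rho,c,C>0$, independent of small $\gamma$ and $\eta$, with the
following property. On any time interval starting at $u$ on which
$\|y\|_\infty,z\le\rho$ and $-c_0\le s\le s_*+1$,
\begin{align}
 \|y(t)\|_\infty&\le Ce^{-c(t-u)}\|y(u)\|_\infty
       +C\int_u^te^{-c(t-v)}(\gamma X+z)\,dv,\label{eq:normal}\\
 \|\Gamma'\|_\pi^2\,\dot s&=-\gamma(X-x_*)X'
       +O\bigl(\|y\|_\infty^2+\gamma X\|y\|_\infty+z\bigr),
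       \label{eq:tangent}\\
 \tfrac{d}{dt}\log z_{ja}&=-4\tr\sG_{ja}(s)+O(\|y\|_\infty+z+\gamma).
       \label{eq:z}
\end{align}
\end{lemma}
\begin{proof}
Let $\Phi(w)$ be \eqref{eq:timer} at $ww^\top$ without the drive. The
valley consists of critical points of $\Phi$. Let $\cA=\cA(s)$ be the
Hessian there, so that $\cA\Gamma'=0$. Its quadratic form is the
$\pi$-weighted sum of the cell Hessians and of the terms
$\kappa|dr_j(y)|^2$. Define $\cA^\circ$ by deleting the differential of
$-[e^{i\theta}]_0$ from the first component of every $dr_j$. Then
$\cA^\circ$ is bounded and block tridiagonal, and
$\|(\cA-\cA^\circ)y\|_\infty\le C\|y\|_\pi$ because $\pi_0\ge1/2$.

We claim that $\cA^\circ\succeq c$, and that $\cA\succeq c$ on the
orthogonal complement of $\Gamma'$. Split each $y_j$ into a part normal to
its torus and a tangent part. Let $\theta_j,\phi_j,\chi_j$ be the
variations of $\theta,\phi,2\sin\psi$ along the tangent part. By
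Lemma~\ref{lem:cell}(b), $\langle y,\cA y\rangle_\pi$ controls the squared
norm of the normal parts. Through the residuals it then controls the
squared weighted norms of
\[
 \theta_j-\theta_0,\qquad2\phi_j-\phi_{j-1},\qquad
 \chi_j-F_j\chi_{j+1}-(\partial_\phi F)\phi_{j+1},
\]
with the end terms $\phi_0-\theta_0$ and $\chi_n+\cos(2^{-n}s)\phi_n$.
By Lemma~\ref{lem:counter}, the two recursions are solved by kernels
bounded by $C2^{-|i-j|}$. These kernels act boundedly in $\|\cdot\|_\pi$,
by Schur's test and the bound on $\pi_i/\pi_j$. Hence
$\|y\|_\pi^2\le C(\langle y,\cA y\rangle_\pi+\theta_0^2)$. Applying this to
$y-\theta_0\Gamma'$ proves the claim for $\cA$. The form of $\cA^\circ$
controls $\theta_j$ itself, which proves the other claim.

Now suppose that $\dot y=-\cA y+f$ and $y\perp\Gamma'$. Then
$\frac{d}{dt}\|y\|_\pi\le-c\|y\|_\pi+C\|f\|_\infty$. For a small constant
$a_0>0$ put
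\[
 \|y\|_{(i)}^2=\pi_i^{-1}\sum_j\pi_je^{-2a_0|i-j|}|y_j|^2,
 \qquad\text{so that}\qquad|y_i|\le\|y\|_{(i)}\le C\|y\|_\infty .
\]
Conjugation by the weights $e^{-a_0|i-j|}$ changes the tridiagonal operator
$\cA^\circ$ by $O(a_0)$. Therefore
\[
 \tfrac{d}{dt}\|y\|_{(i)}\le-c\|y\|_{(i)}+C(\|y\|_\pi+\|f\|_\infty).
\]
Together the two differential inequalities give, with a smaller $c$,
\begin{equation}
 \|y(t)\|_\infty\le Ce^{-c(t-u)}\|y(u)\|_\infty
      +C\int_u^te^{-c(t-v)}\|f\|_\infty\,dv .
 \label{eq:linear}
\end{equation}

For a unit vector $e\perp w_{ja}$, the flow gives
$\dot z_{ja}=-4z_{ja}\,e^\top G_{ja}e$. This proves \eqref{eq:z}. It also
shows that $w$ follows the gradient flow of \eqref{eq:timer} at $ww^\top$,
up to an error $O(z)$ in $\|\cdot\|_\infty$. By \eqref{eq:weak},
$\nabla\Phi(\Gamma+y)=\cA y+O(\|y\|_\infty^2)$ in that norm. The readout in
the drive is $X-x_*+O(\|y\|_\infty)$, and its derivative in the direction
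$\Gamma'$ is $X'+O(\|y\|_\infty)$. Moreover $x_*+|X'|\le CX$.
Differentiating the orthogonality condition gives
\[
 \bigl(\|\Gamma'\|_\pi^2-\langle y,\Gamma''\rangle_\pi\bigr)\dot s
 =\langle\dot w,\Gamma'\rangle_\pi .
\]
Since $\cA\Gamma'=0$, this proves \eqref{eq:tangent}. Finally,
$\dot y=-\cA y+f$ with
$\|f\|_\infty\le C(\|y\|_\infty^2+\gamma\|y\|_\infty+\gamma X+z)$.
For small $\rho$ and $\gamma$, Gronwall's inequality turns
\eqref{eq:linear} into \eqref{eq:normal}.
\end{proof}

\subsection{Reaching the valley}
\begin{lemma}[Initial phase]
\label{lem:land}
There is a time $t_1\le C\log(1/\eta)$, independent of the $R_j$, such that
the flow from $\eta I$ is uniformly bounded on $[0,t_1]$ and at time $t_1$
satisfies
\[
 |s|\le c_0/2,\qquad\|y\|_\infty\le C\gamma,\qquad
 \eta^C\le z_{ja}\le\eta^{1/5}.
\]
The constant $C$ does not depend on $\gamma$ or $\eta$.
\end{lemma}
\begin{proof}
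Let $P$ be the projection onto the first unit vector in every block, and
put $b=\lambda\beta$. First set $\gamma=\eta=0$ in the operator. The
residuals are then linear in $M$ and vanish at $P$. So the gradient at
$\sigma P$ is $-(1-\sigma)bD+\sigma\sG(\vartheta_0)$. Since $DP=P$ and
$\sG(\vartheta_0)P=0$, the ray $\sigma(t)P$ is a trajectory when
$\dot\sigma=4b\sigma(1-\sigma)$. Take $\sigma(0)=\eta$.

For the actual flow put $Z=M-\sigma P$, $r=\eta e^{4bt}\ge\sigma$ and
$\zeta=\|Z\|_\infty/r$. Let $t_0$ be the time at which $r$ equals a large
constant $r_0$, chosen before $\gamma$. While $t\le t_0$ and $\zeta\le2$,
\[
 \dot Z=2b\{D,Z\}+O_{r_0}\bigl(r\|Z\|_\infty+\eta r+\gamma r^2\bigr).
\]
The linear part grows at most like $e^{4bt}$. On $Z(0)=\eta(I-P)$ it grows
at most like $e^{3bt}$. Thus
\[
 \zeta(t)\le e^{-bt}+C_{r_0}\int_0^t(r\zeta+\eta+\gamma r)\,du .
\]
We have $\int_0^{t_0}r\le r_0/(4b)$ and
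$\int_0^{t_0}re^{-bu}\,du=O_{r_0}(\eta^{1/4})$. Gronwall's inequality gives
$\zeta\le e^{-bt}+C_{r_0}(\gamma+\eta^{1/4})$. Hence $\zeta<2$ throughout,
and $\|M(t_0)-P\|_\infty\le2/r_0$ for small $\gamma$ and $\eta$. Also
$\tr G_{ja}=-b\tr D_a+O_{r_0}(r)$ and $\tr D_a\le7/4$, so
\[
 \det M_{ja}(t_0)=\eta^2\exp\Bigl(-4\int_0^{t_0}\tr G_{ja}\Bigr)
 \le C_{r_0}\eta^2e^{7bt_0}\le C_{r_0}\eta^{1/4}.
\]

For large $r_0$ the valley coordinates are therefore defined at $t_0$, with
$|s|+\|y\|_\infty\le C/r_0$. Continue for a further time $C\log(1/\gamma)$.
By \eqref{eq:z}, $z$ grows by a factor independent of $\eta$. By
\eqref{eq:normal}, $\|y\|_\infty$ falls to $C\gamma$. By
\eqref{eq:tangent}, $s$ moves by $O(r_0^{-2}+\gamma\log(1/\gamma))$.
The lower bound on $z_{ja}$ holds because $G$ is bounded.
\end{proof}

\subsection{Rotation, synchronization and release}
\begin{proof}[Proof of Theorem~\ref{thm:timer}]
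In this proof, the constants in terms $O(\alpha)$ depend only on $\mu$,
$R_{\max}$ and the profiles $g_a$.

\emph{Motion along the valley.}
Starting at $t_1$, consider the flow while $z\le\gamma^2X^2$,
$\|y\|_\infty\le\gamma^{3/4}X$ and $-c_0\le s\le s_*+1$.
By \eqref{eq:tangent}, $|\dot s|\le C\gamma X^2$. Consequently
\begin{equation}
 \bigl|\tfrac{d}{dt}\log X\bigr|\le C\gamma,\qquad X^{-2}\le C(1+t-t_1).
 \label{eq:slow}
\end{equation}
Now \eqref{eq:normal} gives $\|y\|_\infty\le C\gamma X$, so the second
condition cannot be the first to fail. The error in \eqref{eq:tangent} is
then $O(\gamma^2X^2)$. For small $\gamma$ we obtain
\begin{equation}
 \mu(s)\dot s=(1+O(\alpha))\,v(s)\quad\text{when }|s-s_*|\ge\alpha,
 \qquad v=\gamma2^{-J}Y_J'X(X-x_*).
 \label{eq:clock}
\end{equation}
As long as the first condition holds, $s$ thus increases to $s_*-\alpha$
and afterwards stays within $\alpha$ of $s_*$.

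Let $t_2$ and $t_3$ be the times at which $s$ reaches $s_*-1/\alpha$ and
$s_*-\alpha$. Put $\mathsf t=4^J/(\gamma x_*^2)$. For $0<s_*-s\le2^J$,
Lemma~\ref{lem:counter} gives $v\asymp(s_*-s)/\mathsf t$. For
$s_*-s\ge2^J$ it gives $v\asymp\gamma2^{-J}X^2$, and this range takes time
$O(\mathsf t)$. These constants are absolute. If $J$ is large in terms of
$\alpha$, integration yields
\begin{equation}
 C_0^{-1}J\mathsf t\le t_3-t_1\le C_0J\mathsf t,\qquad
 t_3-t_2\le\alpha(t_2-t_1),
 \label{eq:times}
\end{equation}
where $C_0\ge1$ depends only on $\mu$. We set $R_{\max}=20C_0^2$.

\emph{Contraction of the small eigenvalues.}
Before $t_2$ we have $|v'/v|\le C2^{-J}+C/(s_*-s)=O(\alpha)$. So $v$
changes by a factor $1+O(\alpha)$ during one turn. By \eqref{eq:clock},
\eqref{eq:profile} and Lemma~\ref{lem:cell}(c), the time average of
$\tr\sG_{ja}$ over a full turn is $R_{ja}g_a^*+O(\alpha)$. Moreover
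$\frac{d}{dt}(1/v)=O(\alpha)$. An incomplete turn ending at time $t$
therefore lasts at most $O(\alpha)(t-t_1)+C_\gamma$. Using \eqref{eq:z},
and \eqref{eq:times} on $[t_2,t_3]$, we obtain
\begin{equation}
 \tfrac14\log\frac{z_{ja}(t)}{z_{ja}(t_1)}
 =-\bigl(R_{ja}g_a^*+O(\alpha)\bigr)(t-t_1)+O_\gamma(1),
 \qquad t_1\le t\le t_3 .
 \label{eq:charge}
\end{equation}
For small $\alpha$ this gives $z\le C_\gamma\eta^{1/5}e^{-c(t-t_1)}$.
By \eqref{eq:slow}, for small $\eta$ the condition $z\le\gamma^2X^2$ cannot
fail up to time $t_3$.

\emph{Growth at the stopping phase.}
After $t_3$, the angle $s$ is within $\alpha$ of a multiple of $2\pi$, so
\begin{equation}
 \tfrac14\tfrac{d}{dt}\log z_{ja}=g_a^*+O(\alpha)>0 .
 \label{eq:drain}
\end{equation}
Thus $z$ reaches $\gamma^2X^2$ at some time $t_4$. We show that
\eqref{eq:drain} continues until $z$ reaches a threshold $z_*$ that does
not depend on $\kappa$.

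Put $\Delta(t)=\|w(t)-\Gamma(s(t_4))\|_\infty$. Equation \eqref{eq:drain}
holds while $\Delta,z\le\rho_1$, for a small $\rho_1$ depending only on the
cell. This stage lasts at most $C_2\log(1/(\gamma x_*))$, where $C_2$
denotes constants depending only on the cell. Each $w_j$ follows the
gradient flow of its own cell with a forcing of size at most
\[
 f=C_2(z+\kappa\Delta+\gamma x_*/\pi_J).
\]
By Lemma~\ref{lem:cell}(b), its distance $h_j$ from the torus satisfies
$\dot h_j\le-h_j/C_2+C_2f$, and $|\dot w_j|\le C_2(h_j+f)$. Integration gives
\[
 \Delta(t)\le C_2\Delta(t_4)
      +C_2\int_{t_4}^t(z+\kappa\Delta+\gamma x_*/\pi_J)\,du .
\]
Here $\Delta(t_4)\le C\gamma x_*$, and $z$ grows at a rate bounded below
independently of $\kappa$. For small $\kappa$, and then small $\gamma$,
Gronwall's inequality yields $\Delta\le C_2z+(\gamma x_*)^{1/2}$, with
$C_2\ge1$. So we may take $z_*=\rho_1/(2C_2)$. Let $t_5$ be the first time
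after $t_1$ at which $z=z_*$. Since $z$ is strictly increasing there, $t_5$
depends continuously on $R=(R_{ja})$.

\emph{Synchronization.}
Choose $n$ large in terms of $\tau_{\max}$. Increasing $s_*$ by $2\pi$
multiplies $\mathsf t$ by a factor between $1$ and $2$. Given
$\tau\in[C\log(1/\eta),\tau_{\max}]$ with $C$ large, we can thus choose an
allowed $s_*$ with $\tau/(10C_0)\le J\mathsf t\le\tau/(5C_0)$.
By \eqref{eq:times}, $\tau/(10C_0^2)\le t_3\le\tau/4$ for every $R$. Define
\[
 \Xi_{ja}(R)=\frac1{4g_a^*}\log\frac{z_{ja}(t_5)}{z_*}+\tau-t_5,
 \qquad\text{so that}\qquad\max_{j,a}\Xi_{ja}=\tau-t_5 .
\]
Lemma~\ref{lem:land}, \eqref{eq:charge} and \eqref{eq:drain} give
\[
 \Xi_{ja}=\tau-(1+R_{ja})t_3+O(\alpha)t_5+O_\gamma(\log(1/\eta)).
\]
At a maximizing index, this shows that $t_5\le R_{\max}\tau$. For small
$\alpha$ and large $C$, the two errors therefore total less than $\tau/4$.
Thus $\Xi_{ja}>0$ on the face $R_{ja}=1$ and $\Xi_{ja}<0$ on the face
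$R_{ja}=R_{\max}$. The Poincar\'e--Miranda theorem \citep{miranda} says
that a continuous map on a box with these face signs has a zero. At a zero,
$t_5=\tau$ and $z_{ja}(\tau)=z_*$ for every block. We fix such an $R$.

At time $\tau$, each cell is within $O(\rho_1)$ of its torus. By
Lemma~\ref{lem:cell}(e) and $\beta=2/\delta$, small $\rho_1$ and $\eta$
give $L(\tau)\ge(1-\delta)L(0)$.

\emph{Release.}
An isolated cell converges to $T$ from every positive definite state.
We recall the argument. The factor $W$ solves $\dot W=-2GW$ and is bounded.
A bounded trajectory of an analytic gradient flow converges \citep{loj}, so
there is a limit with $G_\infty M_\infty=0$. Suppose $G_\infty$ has a
negative eigenvalue, and let $\Pi$ project onto its negative eigenspace.
Along solutions of $\dot x=-2G(t)x$, the quantity
$|\Pi x|^2-|x-\Pi x|^2$ grows exponentially once it is positive at a
sufficiently late time. This is impossible, because $W$ is a bounded
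invertible fundamental matrix. Hence $G_\infty\succeq0$ and
$2\cL(M_\infty)=-\langle G_\infty,T\rangle\le0$.

Choose $l_0>0$, depending only on the cell, such that $\cL_j\le2l_0$
implies $M_j\succeq T/2$. At time $\tau$ all cell states lie in a compact
set of positive definite matrices that does not depend on $\kappa$. By
compactness, the isolated cells would reach $\cL_j<l_0$ within a common
time. By \eqref{eq:weak} and Gronwall's inequality in $\|\cdot\|_\infty$,
for small $\kappa$ the actual cells then satisfy $\cL_j<2l_0$. On this set
$\frac{d}{dt}\cL_j\le-\cL_j/C_2+C_2\kappa$, so for small $\kappa$ it is
never left. From then on $M\succeq T/2$, and the total loss decays at a
uniform exponential rate. This proves (3). The state is uniformly bounded
at every stage, which completes (1).

\emph{The rewired task.}
Its flow stays in the commutative algebra with blocks
\[
 \diag(m_1,m_2)\oplus\begin{pmatrix}m_3&m_4\\m_4&m_3\end{pmatrix},
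\]
because this algebra contains $I$ and $T$ and is preserved by $\cH_-$.
The rewired cell operators are bounded below by a constant $h>0$ depending
only on the cell, and \eqref{eq:weak} still holds. In a commutative
algebra, the relative entropy
\[
 \Psi_j=\langle I,M_j-T\rangle-\langle T,\log M_j-\log T\rangle\ge0
\]
satisfies $\dot\Psi_j=-4\langle E_j,G_j\rangle$. Put
$I_j=\int_0^t|E_j|^2$. The Cauchy--Schwarz inequality gives
\[
 \Psi_j(t)+4hI_j\le\Psi_j(0)+16C_1\kappa\max_iI_i .
\]
All $\Psi_j(0)$ equal one number $\Psi$, which depends only on $\delta$ and
$\eta$. If $\kappa\le h/(8C_1)$, then $\max_iI_i\le\Psi/(2h)$, and hence
$\Psi_j(t)\le2\Psi$ for all $j$ and $t$. Sublevel sets of $\Psi_j$ are
compact sets of positive definite matrices. This proves (4).
\end{proof}

\section{Discussion}
Equation \eqref{eq:speed} and Theorem~\ref{thm:any} characterize the
learning curves of regular quadratic networks, up to the unit of time and
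any fixed relative error. They are the admissible curves, whatever the
linearized model predicts. A power law observed over many decades is
therefore not by itself evidence of a power-law spectrum. Any theorem that
derives a nonlinear scaling exponent from eigenvalues and alignment must
use a further assumption on the input law.

Commutativity is one assumption that does restrict the curve. If the
trajectory and the teacher lie in a commutative algebra, the total relative
entropy satisfies $\dot\Psi=-8L$ and $\Psi(0)\le\|T-I\|_F^2$. A $K$-regular
task then has $\int_0^\infty L\le KL(0)/4$. At fixed $K$ this excludes
arbitrarily long plateaus and arbitrarily long power laws of exponent at
most one. Those curves require the noncommutative products that
\citet{yang} identified as missing from spectral data.

The growth of the dimension with the horizon is necessary. Once
$L<1/(8K^3)$, we have $M\succeq I/(2K)$ and the loss decays exponentially,
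as in the energy-barrier argument of \citet{gamarnik}. Since
$L(0)=O_K(d)$, a power law reaching level $\ell$ needs $d$ of order at
least $1/\ell$. It remains open which curves occur when $K$ is close to
one, and which survive gradient noise of a fixed size.

\end{document}
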